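# Scheduling over Markovian Channels with Limited CSI Feedback: A log log Law for Reversible Channels and the Price of Irreversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Base Station (BS) serves at most $M$ of $N$ users per slot, and only scheduled users send feedback. The channels are independent, stationary, irreducible finite-state Markov chains with known statistics. We determine, up to constant factors, how many feedback bits per transmission are needed in the worst case to retain a fixed fraction of the optimal long-run throughput under exact Channel State Information (CSI). Fractions of $1/2$ or more require $M$ to be large enough. The answer is
$$\Lambda=\log_2\big(1+\min\{\sigma,1\}N/M\big)+\log_2\log_2(4N/M),$$
where $\sigma$ bounds the entropy production rate of the channels. With $\Lambda+O(\log(\Lambda/\epsilon))$ bits, a policy obtained from a linear program retains a fraction $(1-\epsilon)\max\{1/2,\,1-2/\sqrt M\}$, whatever the number of channel states and the mixing times. With $b=o(\Lambda)$ bits, the best worst-case fraction is $(b/\Lambda)^{1+o(1)}$. General Markov channels therefore need $\Theta(\log(N/M))$ bits. Reversible channels, which include all birth–death fading models, need $\Theta(\log\log(N/M))$ bits in the worst case.

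## I. Introduction

A scheduler that hears only from the users it serves must work with outdated CSI. Ornee, Kam and Shroff [1] study this problem for multi-state Markov channels. They show that the last observed CSI and its Age of Channel State Information (AoCSI) form a sufficient statistic. For this statistic to be available, every acknowledgment must identify the exact channel state. Finer channel models thus require more feedback.

Much of that feedback may be unnecessary, because the BS uses it only to decide when to serve the user again. However, the right waiting time can depend delicately on the state, and a typical wait lasts $N/M$ slots. We therefore ask:

> *How many bits must a scheduled user return so that the BS can approach the throughput of the optimal policy with exact CSI feedback?*

The answer is governed by how far the channels are from being time-reversible. Our contributions, all for the known-statistics model of Section III, are as follows.

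- We show that the waiting times of the relaxed problem can be moved to a sparse grid, with no loss of throughput and little extra load (Theorem 1). For reversible channels and fixed accuracy, the grid has size polylogarithmic in $N/M$ and does not depend on the transition matrices.

- We design an Appointment policy in which a user reports only a grid point. With $\Lambda+O(\log(\Lambda/\epsilon))$ bits, it retains a fraction $(1-\epsilon)\max\{1/2,1-2/\sqrt M\}$ of the optimum. With any $b\le\Lambda$ bits, it retains a fraction $\Omega(b/\Lambda)$ (Theorem 2). It needs no indexability, aperiodicity or attractor condition.

- We prove a converse for all feedback schemes, even when users measure their channels in every slot. For every $N$, $M$, $\sigma$ and $b\le\Lambda/2$, some channel limits the fraction to $(b/\Lambda)2^{O(\sqrt{\log(\Lambda/b)})}$ (Theorem 3).

## II. Related Work

Scheduling with outdated CSI is a restless bandit problem [2]. For ON/OFF channels, one bit is exact CSI. Indexability [3], asymptotic optimality under a recurrence assumption [4], and a $(2+\epsilon)$-approximation for positively correlated channels [5] are known in that case. The multi-state studies [1], [6], [7] assume that the state is observed exactly. AoCSI was introduced in [8].

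When all users can report on their current channels, very coarse feedback preserves multiuser diversity [9], [10]. In our setting only $M$ users report, and their reports must say when they will next be worth serving. We know of no earlier characterization of the feedback this requires.

Several of our tools have precedents. The linear program is Whittle's relaxation in the form used in [5]. Following virtual single-arm processes and serving arms in a fixed order come from Hong et al. [11], [12]. Randomizing the order is standard in contention resolution. Inequality (7) below is a known recovery inequality; see [13] for a quantum version under detailed balance. The entropy balance (9) is in the spirit of the second law with feedback [14], and the trade-off between dissipation and the precision of a clock is studied in [15]. We use these ideas to round the waiting times of an adaptive policy.

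## III. Model and Problem Formulation

### A. System Model

Let $1\le M<N$ and $x=N/M$. The channels $C_n(t)$, $t\ge1$, are independent across users. Channel $n$ is a Markov chain on a finite set $\mathcal C_n$ with irreducible transition matrix $P_n$, started from its stationary law $\pi_n$. At most $M$ users are scheduled in each slot. As in [1], a scheduled user obtains throughput $h_n(C_n(t))\ge0$. We drop the index $n$ when discussing one user.

The time reversal of $P$ is $P^*(c,c')=\pi(c')P(c',c)/\pi(c)$. The *entropy production rate* of $P$ is
$$\sigma(P)=\sum_c\pi(c)\kappa(c),\qquad \kappa(c)=\mathrm{KL}\big(P(c,\cdot)\,\|\,P^*(c,\cdot)\big),$$
with relative entropy in nats. It vanishes exactly when $P$ is reversible. We assume $\sigma(P_n)\le\sigma$ for all $n$, where $\sigma=\infty$ imposes no restriction. Put $\bar\sigma=\min\{\sigma,1\}$ and
$$\Lambda=\log_2(1+\bar\sigma x)+\log_2\log_2(4x),\qquad \gamma_M=\max\Big\{\frac12,\ 1-\frac2{\sqrt M}\Big\}.$$
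All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### B. Problem Formulation

Under *exact CSI feedback*, the BS learns $C_n(t)$ at the end of slot $t$ for every scheduled user. Let $J^*$ be the supremum, over causal policies, of
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E\big[a_n(t)h_n(C_n(t))\big],\tag{1}$$
where $a_n(t)\in\{0,1\}$ indicates that user $n$ is scheduled.

In a *$b$-bit scheme*, with $b\ge1$ an integer, each scheduled user returns one of $2^b$ messages at the end of the slot. The message may depend on that user's entire channel history, on all earlier messages, and on shared randomness. The BS schedules using only the messages and the shared randomness. Let $J_b$ be the supremum of (1) over such schemes.

**Lemma 1.** *Every $b$-bit scheme can be implemented, with the same expected throughput, by users who measure their channels only when scheduled. In particular, $J_b\le J^*$.*

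*Proof.* See Appendix A.

We may therefore assume throughout that users see their own channels in every slot.

## IV. Problem Simplification

### A. Relaxation

Measures are row vectors, functions are column vectors, and $|\mu|$ denotes total mass. Write $[\Gamma]=\{1,\dots,\Gamma\}$.

**Definition 1.** A *flow* on a set of ages $\mathcal D\subseteq[\Gamma]$ is a family $y=(y_\delta)_{\delta\in\mathcal D}$ of nonnegative measures on $\mathcal C$ with
$$\sum_\delta y_\delta P^\delta=\sum_\delta y_\delta,\qquad \sum_\delta\delta|y_\delta|\le1.\tag{2}$$
Its *load* is $\rho(y)=\sum_\delta|y_\delta|$ and its *yield* is $r(y)=\sum_\delta y_\delta h$.

Here $y_\delta(c)$ is the frequency of transmissions that see state $c$ and are followed by a wait of $\delta$ slots. By (2), the following two measures are equal and $P$-invariant, so for some $\theta\le1$,
$$\sum_\delta\sum_{u=0}^{\delta-1}y_\delta P^u=\sum_\delta\sum_{u=1}^{\delta}y_\delta P^u=\theta\pi.\tag{3}$$

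**Lemma 2.** *For every $\Gamma$, there are flows on $[\Gamma]$, one per user, with total load at most $M+N/\Gamma$ and total yield at least $J^*$.*

*Proof.* See Appendix B.

### B. Reducing the Set of Ages

The next lemma says that a channel cannot keep precise time without producing entropy. For a probability vector $\mu$, let $\mu_u=\mu P^u$ and
$$\Sigma(\mu,\delta)=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu_\delta\|\pi)+\sum_{u=0}^{\delta-1}\mu_u\kappa\ \ge0 .$$

**Lemma 3.** *Suppose $\sigma(P)<\infty$. Let $K\ge1$ be an integer and let $d\ge0$ be even, with $Kd\le\delta$. Then for every integer $a\ge\delta/2$,*
$$\|\mu_a-\mu_{a+d}\|_{\rm TV}\le\sqrt{\Sigma(\mu,\delta)/K}.$$

*Proof.* See Appendix C.

This suggests keeping only the leading binary digits of an age, together with its parity. For $\Gamma\ge2$, define
$$\mathcal G_K=\{m2^e+i:\ 0\le m<2K,\ e\ge1,\ i\in\{0,1\}\}\cap[\Gamma],$$
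where $m$ and $e$ are integers. This grid has at most $4K\log_2\Gamma$ elements and contains every power of two in $[\Gamma]$. Each element has at most $\log_2(4K)$ ones in its binary expansion.

**Theorem 1.** *Let $\sigma<\infty$ and $0<\epsilon\le1/2$. Let $y$ be a flow on $\mathcal D\subseteq[\Gamma]$, where each element of $\mathcal D$ has at most $B$ binary ones. Let $k$ be the least power of two with $k\ge4B/\epsilon$, and let $K$ be an integer with*
$$K\ge k^4(1+\ln|\mathcal D|+\sigma x).$$
*Then there is a flow $y'$ on $\mathcal G_K$ with*
$$r(y')\ge r(y),\qquad \rho(y')\le(1+\epsilon)\rho(y)+\epsilon/x .$$

*Proof.* See Appendix D.

**Remark 1.** Lemma 3 alone does not give Theorem 1. On a slowly mixing channel the value function can have an arbitrarily large range, so a small change in distribution can be costly. The proof uses only a one-sided bound: waiting can raise the value by at most the price of a few transmissions.

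## V. Design of the Scheduling Policy

**Definition 2.** A *$b$-bit plan* for a user consists of:

- a header, made of a fixed number of $b$-bit messages, which depends on $C(1)$ and private randomness;
- request slots $u_1<u_2<\cdots$ (possibly none), where $u_i$ is determined by the header and the messages of the first $i-1$ requests;
- one $b$-bit message for each request $i$, which depends on $C(1),\dots,C(u_i)$ and private randomness.

The plan has *load* $\rho$ and *yield* $r$ if $\Pr(\text{request at }t)\le\rho$ for all $t$, and $\mathbb E[h(C(t));\text{request at }t]\ge r$ for all large $t$.

**Lemma 4.** *A flow $y$ on $\mathcal D$ gives a $b$-bit plan with yield $r(y)$. Its load is $\rho(y)$ if $2^b\ge|\mathcal D|$, and $(1+\lceil b^{-1}\log_2|\mathcal D|\rceil)\rho(y)$ otherwise.*

*Proof.* See Appendix E.

Plans ignore the constraint of $M$ users per slot. Algorithm 1 enforces it by delaying messages while the plans keep running.

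> **Algorithm 1: Appointment Policy**
> 1. Draw a uniformly random order of the users, once.
> 2. Each user runs its plan independently. It queues the header in slot 1 and the message of request $i$ in slot $u_i$.
> 3. Call a user *due* if its queue is nonempty. In each slot, schedule the first $M$ due users, or all of them if there are fewer.
> 4. Each scheduled user returns the oldest message in its queue.

The BS always knows who is due. A user is due until its header has arrived. After that, the messages received so far determine the slot in which the next message enters the queue.

**Lemma 5.** *If the plans have total load at most $M$ and total yield $r$, then Algorithm 1 has throughput at least $\gamma_Mr$, even with $\liminf$ in (1).*

*Proof.* See Appendix F.

We obtain the plans from the linear program
$$\max\ \sum_nr(y^n)\quad\text{s.t.}\quad \sum_n\rho(y^n)\le M,\quad y^n\text{ is a flow on }\mathcal D\text{ for user }n.\tag{4}$$

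**Theorem 2.** *There is an absolute constant $c$ such that the following hold for all channels in the model of Section III.*

1. *If $0<\epsilon\le1/2$ and $b\ge\Lambda+c\log_2(\Lambda/\epsilon)$, then $J_b\ge(1-\epsilon)\gamma_MJ^*$.*
2. *For every $b\ge1$, $J_b\ge c^{-1}\min\{1,b/\Lambda\}J^*$.*

*Both bounds are attained by Algorithm 1, with a set $\mathcal D$ that depends only on $x$, $\sigma$ and $\epsilon$.*

*Proof.* See Appendix G.

**Remark 2 (Computational Complexity).** Program (4) has $|\mathcal C_n||\mathcal D|$ variables for user $n$. For reversible channels and fixed $\epsilon$, $|\mathcal D|=(\log x)^{1+o(1)}$. This replaces the factor $\Gamma$ in the size of the truncated AoCSI model of [1].

## VI. Converse and the Special Case of Reversible Channels

**Theorem 3.** *There is an absolute constant $c$ with the following property. For all $M<N$, all $\sigma\in[0,\infty]$ and all $1\le b\le\Lambda/2$, there is a channel with $\sigma(P)\le\sigma$ and $h\in\{0,1\}$ such that $N$ independent copies of it satisfy $J^*>0$ and*
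$$J_b\le\frac b\Lambda\,2^{c\sqrt{\log_2(\Lambda/b)}}\,J^* .\tag{5}$$
*If $1+\bar\sigma x\ge\log_2(4x)$, the channel can be chosen so that*
$$J_b\le c\,\frac b\Lambda\,J^*.\tag{6}$$

*Proof.* See Appendix H.

Since $h\in\{0,1\}$ here, giving the BS the realized throughput for free only changes $b$ to $b+1$. Theorems 2 and 3 combine as follows.

**Corollary 1.** *Fix $0<\alpha<\alpha'<1$ and suppose $\gamma_M\ge\alpha'$. The least $b$ that guarantees $J_b\ge\alpha J^*$ for all channels with entropy production at most $\sigma$ is $\Theta(\Lambda)$, with constants depending only on $\alpha$ and $\alpha'$. As $N/M\to\infty$, this is $\Theta(\log(N/M))$ for arbitrary channels and $\Theta(\log\log(N/M))$ for reversible channels.*

**Remark 3.** The upper bound for reversible channels covers the birth–death fading models of [16] with any number of states. Our reversible converse uses a chain on a tree, so fewer bits may suffice for birth–death channels with monotone throughput. The constants in Theorem 1 are large, and for moderate $x$ the choice $\mathcal D=[\Gamma]$ uses fewer bits than the grid.

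## VII. Conclusion

We have characterized the order of the CSI feedback needed to schedule independent Markov channels. The term $\log\log(N/M)$ pays for naming the time scale of the next transmission. The term $\log(1+\bar\sigma N/M)$ pays for timing precision, which irreversible channels can make necessary. We leave open the removal of $\gamma_M$ for small $M$, the subpolynomial factor in (5), and the regret of learning the plans when the statistics are unknown.

## Appendix A: Proof of Lemma 1

Suppose a user is scheduled in slot $t$ and was last scheduled in slot $t'$. It samples the states between $t'$ and $t$ from their conditional law given $C(t')$ and $C(t)$. At its first transmission, it samples the past given $C(t)$. It then computes its message from the completed path.

Condition on the shared randomness and on each user's path up to its last transmission. In both the original and the modified system, the next schedule is the same function of these data. In both, the new path segments of the scheduled users are independent Markov paths started from their last measured states, and they end at the true current states. By induction on $t$, the schedules and throughputs have the same law.

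A BS with exact CSI feedback can do this sampling itself, so $J_b\le J^*$. ∎

## Appendix B: Proof of Lemma 2

Fix a policy and a user. Let $u_1<u_2<\cdots$ list the slots in which the user is scheduled, together with the slots $1,1+\Gamma,1+2\Gamma,\dots$. Condition on the other channels and on the policy's randomness. Then $u_{i+1}$ is a function of $C(u_1),\dots,C(u_i)$. Given these states, $C(u_{i+1})$ has law $P^{u_{i+1}-u_i}(C(u_i),\cdot)$. Put
$$y_\delta(c)=\tfrac1T\,\mathbb E\,\#\{i:\ u_i\le T,\ C(u_i)=c,\ u_{i+1}-u_i=\delta\}.$$
These vectors satisfy (2) up to an error $O(\Gamma/T)$. Their total load is at most $M+N/\Gamma+N/T$, and their total yield is at least the policy's average throughput over $T$ slots.

Take a convergent subsequence along which the $\limsup$ in (1) is attained. Then take a limit over policies approaching $J^*$, using compactness of the set of flows. ∎

## Appendix C: Proof of Lemma 3

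Write $d=2s$ and assume $s\ge1$. For a probability vector $\alpha$, let $\beta=\alpha P^s$. Compare the joint laws $\alpha(c)P^s(c,c')$ and $\beta(c')(P^*)^s(c',c)$. Their likelihood ratio is $\frac{\alpha(c)/\pi(c)}{\beta(c')/\pi(c')}$. Passing to the first marginals gives
$$\mathrm{KL}\big(\alpha\,\|\,\beta(P^*)^s\big)\le\mathrm{KL}(\alpha\|\pi)-\mathrm{KL}(\beta\|\pi).\tag{7}$$
The chain rule for paths of $s$ steps gives
$$\mathrm{KL}\big(\beta P^s\,\|\,\beta(P^*)^s\big)\le\sum_{u=0}^{s-1}\beta P^u\kappa.$$
Take $\alpha=\mu_{is}$. By Pinsker's inequality and the triangle inequality,
$$\|\mu_{is}-\mu_{is+d}\|_{\rm TV}^2\le\mathrm{KL}(\mu_{is}\|\pi)-\mathrm{KL}(\mu_{(i+1)s}\|\pi)+\sum_{u=(i+1)s}^{(i+2)s-1}\mu_u\kappa .$$

Sum over $i=0,\dots,K-1$. Since $(K+1)s\le\delta$ and $\mathrm{KL}(\mu_u\|\pi)$ is nonincreasing in $u$, the right sides add up to at most $\Sigma(\mu,\delta)$. Since $is\le a$ and $P$ contracts total variation, every left side is at least $\|\mu_a-\mu_{a+d}\|_{\rm TV}^2$. ∎

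## Appendix D: Proof of Theorem 1

Write $\rho=\rho(y)$ and $\rho'=(1+\epsilon)\rho+\epsilon/x$. Assume $\rho>0$, and omit from all sums the ages with $y_\delta=0$.

*Step 1: Duality.* Let $r'$ be the largest yield of a flow on $\mathcal G_K$ with load at most $\rho'$. This linear program is feasible and bounded. Hence there are $\lambda,g\ge0$ and $F:\mathcal C\to\mathbb R$ such that $r'=\lambda\rho'+g$ and, pointwise,
$$h+P^\delta F-F\le\lambda+g\delta\qquad(\delta\in\mathcal G_K).$$
Recall that $h\ge0$ and that $\mathcal G_K$ contains the powers of two. Moreover,
$$P^{u+v}F-F=P^u(P^vF-F)+(P^uF-F).$$
Therefore every $v\le\Gamma$ with at most $B$ binary ones satisfies
$$P^vF-F-gv\le B\lambda.\tag{8}$$

*Step 2: Entropy balance.* Let $\mu^\delta=y_\delta/|y_\delta|$, $p_\delta=|y_\delta|/\rho$ and $\Sigma_\delta=\Sigma(\mu^\delta,\delta)$. By (2), the mixtures $\sum p_\delta\mu^\delta$ and $\sum p_\delta\mu^\delta P^\delta$ are the same law $\nu$. By convexity,
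$$\sum_\delta p_\delta\mathrm{KL}(\mu^\delta P^\delta\|\pi)\ge\mathrm{KL}(\nu\|\pi).$$
On the other hand,
$$\sum_\delta p_\delta\mathrm{KL}(\mu^\delta\|\pi)=\mathrm{KL}(\nu\|\pi)+\sum_\delta p_\delta\mathrm{KL}(\mu^\delta\|\nu).$$
The last sum is a mutual information with a $\mathcal D$-valued variable, so it is at most $\ln|\mathcal D|$. Using (3) for the terms involving $\kappa$, we obtain
$$\sum_\delta|y_\delta|\Sigma_\delta\le\rho\ln|\mathcal D|+\sigma.\tag{9}$$

*Step 3: Rounding one age down.* Fix $\delta\in\mathcal D$, and let $e\ge1$ be least with $\delta<2K2^e$. Set
$$\delta'=2^e\lfloor\delta/2^e\rfloor+(\delta\bmod2)\in\mathcal G_K,\qquad d=\delta-\delta'.$$
If $e=1$ then $d=0$. Otherwise $d<2^e\le\delta/K$. In both cases $d$ is even, $Kd\le\delta$ and $kd\le\delta/2$. The number $d$ arises by setting some binary digits of $\delta$ to zero, and $k$ is a power of two. So (8) applies to both $d$ and $kd$.

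Let $W=P^dF-F-gd$ and $R_\delta=\mu^\delta P^{\delta'}W$. By (8),
$$P^{jd}W\le B\lambda\quad(j\ge0),\qquad\sum_{j=0}^{k-1}P^{jd}W=P^{kd}F-F-gkd\le B\lambda .$$
For $0\le j<k$, let $\nu_j=\mu^\delta P^{\delta'-jd}$. Then $R_\delta=\nu_jP^{jd}W$ for each such $j$. Let $\underline\nu$ be the pointwise minimum of the $\nu_j$. We have
$$\nu_0-\underline\nu\le\sum_{j=0}^{k-2}(\nu_j-\nu_{j+1})^+$$
and $\delta'-jd\ge\delta/2$. Lemma 3 thus gives $1-|\underline\nu|\le k\sqrt{\Sigma_\delta/K}$. Now
$$kR_\delta=\underline\nu\sum_jP^{jd}W+\sum_j(\nu_j-\underline\nu)P^{jd}W\le B\lambda+k(1-|\underline\nu|)B\lambda .$$
Using $k\sqrt{\Sigma_\delta/K}\le1/k+k^3\Sigma_\delta/(4K)$ and $B\le\epsilon k/4$, we get
$$R_\delta\le\epsilon\lambda\Big(\frac12+\frac{k^4\Sigma_\delta}{16K}\Big).$$
By (9) and the choice of $K$,
$$\sum_\delta|y_\delta|R_\delta\le\epsilon\lambda(\rho+1/x).$$

*Step 4: Comparison of yields.* By (2),
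$$\begin{aligned}r(y)&=\sum_\delta y_\delta(h+P^\delta F-F)\\&=\sum_\delta\Big[y_\delta(h+P^{\delta'}F-F)+|y_\delta|\big(R_\delta+g(\delta-\delta')\big)\Big]\\&\le\sum_\delta|y_\delta|(\lambda+g\delta+R_\delta)\ \le\ \lambda\rho'+g=r'.\qquad∎\end{aligned}$$

## Appendix E: Proof of Lemma 4

The user keeps a counter $Z(t)\in\{0,\dots,\Gamma-1,\infty\}$ and makes a request when $Z(t)=0$. A positive finite counter decreases by one in each slot, and an infinite counter stays infinite. At a request in state $c$, the user draws $\delta$ with probability proportional to $y_\delta(c)$, takes $\delta$ as its message, and sets $Z(t+1)=\delta-1$. Define
$$m(\cdot,z)=\sum_{\delta>z}y_\delta P^{\delta-z},\qquad m(\cdot,\infty)=(1-\theta)\pi .$$
By (3), $m$ is a probability law with first marginal $\pi$. By (2), $m(\cdot,0)=\sum_\delta y_\delta$. Also $m(\cdot,z)=(m(\cdot,z+1)+y_{z+1})P$ for finite $z$, where $y_\delta=0$ outside $\mathcal D$. Hence $m$ is invariant for $(C,Z)$.

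Draw $Z(1)$ from $m$ conditionally on $C(1)$, and put it in the header. The load and yield are then exactly $\rho(y)$ and $r(y)$.

If $2^b<|\mathcal D|$, let $\ell=\lceil b^{-1}\log_2|\mathcal D|\rceil$. When $\delta\le\ell$, the user requests every slot until its next original request, each time with the message "stay". When $\delta>\ell$, it sends "leave", requests the next $\ell$ slots, and uses their messages to encode $\delta$. Every added request lies within $\ell$ slots after an original one. So the load grows by a factor of at most $\ell+1$, and the yield does not decrease. ∎

## Appendix F: Proof of Lemma 5

Generate the order from independent uniform ranks in $[0,1]$, and condition on user $n$ having rank $z$. Among the users of smaller rank, let $X(t)$ be the number making a request in slot $t$, and let $S(t)$ be the number scheduled. Then $X(t)$ is a sum of independent Bernoulli variables, with mean and variance at most $zM$.

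Let $E_t=\{S(t)=M\}$ and $q_t=\Pr(E_t)$. This event is independent of the channel and plan of user $n$. A user making a request is due, so it is scheduled unless $E_t$ occurs. For large $t$, user $n$ therefore earns at least $r_n(1-q_t)$ in expectation, where $r_n$ is its yield.

Each transmission removes one queued message. Hence $\sum_{t\le T}(S(t)-X(t))$ is at most the total length of the headers. Let $q$ be any limit point of $T^{-1}\sum_{t\le T}q_t$. Since $Mq_t\le\mathbb ES(t)$, we have $q\le z$.

Outside $E_t$, all due users of smaller rank are scheduled, so $S(t)\ge X(t)$. By the Cauchy–Schwarz inequality for the covariance of $X(t)$ and $\mathbf 1_{E_t}$,
$$\mathbb E[S(t)-X(t)]\ge\mathbb E[(M-X(t))\mathbf 1_{E_t}]\ge(1-z)Mq_t-\sqrt{Mq_t(1-q_t)}.$$
Averaging over $t$ and using concavity gives $(1-z)Mq\le\sqrt{Mq(1-q)}$. Thus
$$q\le\min\Big\{z,\ \frac1{1+M(1-z)^2}\Big\}.$$
The integral of the right side over $z\in[0,1]$ is at most $\min\{1/2,2/\sqrt M\}$. Apply Fatou's lemma and sum over $n$. ∎

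## Appendix G: Proof of Theorem 2

Take $\Gamma=\lceil x/\epsilon\rceil$. Lemma 2 gives flows with total yield at least $J^*$ and total load at most $(1+\epsilon)M$. If $\sigma\ge1$, let $\mathcal D=[\Gamma]$, so that $\log_2|\mathcal D|\le\Lambda+\log_2(2/\epsilon)$.

If $\sigma<1$, apply Theorem 1 twice to each user, each time with the least admissible $K$.

- The first application starts from $[\Gamma]$ with $B=\log_2(\Gamma+1)$. It gives flows on $\mathcal G_{K_1}$, where $\log K_1=O(\Lambda+\log(1/\epsilon))$. Their total load is at most $(1+4\epsilon)M$.
- The second starts from $\mathcal G_{K_1}$ with $B=\log_2(4K_1)$. Both $B$ and $\ln|\mathcal G_{K_1}|$ are $O(\Lambda/\epsilon)$, so $K_2\le(\Lambda/\epsilon)^{O(1)}(1+\sigma x)$. The total load is now at most $(1+8\epsilon)M$.

Let $\mathcal D=\mathcal G_{K_2}$. Since $\log_2\Gamma\le\epsilon^{-1}\log_2(4x)$, in both cases
$$\log_2|\mathcal D|\le\Lambda+O(\log(\Lambda/\epsilon)).$$

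Flows can be scaled down, so (4) has value at least $J^*/(1+8\epsilon)$. Lemmas 4 and 5, with $\epsilon$ replaced by $\epsilon/8$, prove the first claim.

For the second claim, take $\epsilon=1/2$. Before applying Lemmas 4 and 5, divide the solution of (4) by $1+\lceil b^{-1}\log_2|\mathcal D|\rceil=O(\max\{1,\Lambda/b\})$. ∎

## Appendix H: Proof of Theorem 3

Because $J_b\le J^*$, we may assume that $\Lambda/b$ exceeds a large absolute constant. We use one channel for each of the two terms of $\Lambda$. Both arguments rely on the following observations.

*Upper bounds on $J_b$.* Fix a user, and condition on the shared randomness and all other channels. Call the user's transmissions *probes*, at slots $u_1<u_2<\cdots$. Then $u_i$ is a function of the user's first $i-1$ messages. Let $\mathcal F_i$ be its channel history up to $u_i$, with $\mathcal F_0$ trivial. The event $\{u_i\le T\}$ belongs to $\mathcal F_{i-1}$, so conditional bounds per probe may be summed over the probes up to slot $T$. If each user's expected throughput is at most $\eta$ times its expected number of probes, then $J_b\le\eta M$.

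*Lower bounds on $J^*$.* Suppose a causal procedure lasts at most $L\le x$ slots. Suppose that, started from $\pi$, it makes at most $q$ requests and earns at least $v$ in expectation, where $q\ge1$. Repeat it every $L$ slots with a uniformly random phase, and let each user take part with probability $L/(qx)$. For a large enough message size, these are plans with total load $M$ and total yield $Mv/q$. By Lemmas 1 and 5,
$$J^*\ge Mv/(2q).\tag{10}$$

### Case 1: $1+\bar\sigma x<\log_2(4x)$

Put
$$Y=\lfloor\tfrac12\log_2x\rfloor,\quad k=\Big\lfloor\frac{\log_2Y}{2b}\Big\rfloor,\quad R=\lceil\sqrt{\log_2k}\,\rceil,\quad A=2^R .$$
Then $\Lambda/(8b)\le k\le\Lambda/b$ and $k\le A^R\le k^4$.

*The channel.* There is a hub $s_0$ with $Y$ legs. Leg $j$ is a path $s_1,\dots,s_{R+1}$ attached to the hub. It has time scales $w=w_j=A2^j$ and $\ell_i=wA^{R+1-i}$. Its transition probabilities are:

| Transition | Probability |
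|---|---|
| $s_0\to s_1$ | $1/(AY\ell_1)$ |
| $s_i\to s_{i+1}$, $1\le i<R$ | $1/\ell_i$ |
| $s_R\to s_{R+1}$ | $1/w^2$ |
| $s_i\to s_{i-1}$, $1\le i\le R+1$ | $1/\ell_i$ |

The remaining probability is a self-loop. The last state of each leg is ON, with $h=1$, and $h=0$ elsewhere. A chain on a tree is reversible. Writing $\pi_0=\pi(s_0)$, detailed balance gives
$$\pi(s_i)=\pi_0A^{-i}/Y\quad(1\le i\le R),\qquad\pi(s_{R+1})=\pi(s_R)/w .$$
Each leg has mass at most $\pi_0/(3Y)$, so $\pi_0\ge3/4$. By stationarity,
$$P^\delta(c,c')\le\pi(c')/\pi(c).\tag{11}$$

We use the Green function of a birth–death chain. Starting from $s_i$, the expected time spent at $s_{i'}$ before reaching the hub is
$$\pi(s_{i'})\sum_{e=1}^{\min\{i,i'\}}\frac{\ell_e}{\pi(s_e)}.$$
For $e\le R$, each summand equals $YwA^{R+1}/\pi_0$. Two consequences follow.

- From $s_i$ with $1\le i\le R$, the expected ON time before the hub is at most $RA$.
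- From any state of the leg, the hitting time $H$ of the hub satisfies $\mathbb EH+w\le Qw$, where $Q=RA^{R+1}$.

*Exact feedback.* A request in slot $t$ that sees $s_i$ may launch the following routine $\mathrm{Follow}(i)$. For $i\le R$, it requests the slots $t+m\ell_{i+1}$, $1\le m<A$. Each of these that sees $s_{i+1}$ of the same leg launches $\mathrm{Follow}(i+1)$. The routine $\mathrm{Follow}(R+1)$ requests the next $w-1$ slots. By induction, $\mathrm{Follow}(i)$ ends before slot $t+\ell_i$.

Our procedure makes one request and launches $\mathrm{Follow}(1)$ if it sees the first state of some leg. It lasts at most $A^{R+1}2^Y\le k^8\sqrt x\le x$ slots.

For $1\le m<A$, we have
$$\frac1{64}\frac{\pi(s_{i+1})}{\pi(s_i)}\le P^{m\ell_{i+1}}(s_i,s_{i+1})\le\frac{\pi(s_{i+1})}{\pi(s_i)} .$$
The upper bound is (11). For the lower bound, count the paths with a single jump, made in the last $\ell_{i+1}$ slots. Each state $s_e$ is left with probability at most $2/\ell_e$. For $\ell\ge4$, we have $(1-2/\ell)^\ell\ge1/16$ and $\sum_{u=0}^{\ell-1}(1-2/\ell)^u\ge\ell/4$. Finally, $P(s_i,s_{i+1})\ell_{i+1}=\pi(s_{i+1})/\pi(s_i)$.

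For $i\le R$, the expected number of launches of $\mathrm{Follow}(i)$ therefore lies between $\frac3{4A}128^{1-i}$ and $1/A$. Each of the $R+1$ levels makes at most one request in expectation. Each launch of $\mathrm{Follow}(R+1)$ earns at least $\sum_{u=0}^{w-1}(1-1/w)^u\ge w/2$ in expectation, counting the launching slot. We can thus take $q=R+2$ and $v=128^{-R}/2$ in (10), which gives
$$J^*\ge2^{-O(R)}M.\tag{12}$$

*Limited feedback.* A *run* is a maximal stay in one ON state. A probe is a *discovery* if it is the first probe in a run, and its weight is $w_j$ if the run is in leg $j$. The rest of that run has mean length $w_j$. So the expected throughput is at most the expected total weight of discoveries.

Call probe $i$ *fresh* if $i=1$ or the hub is visited during $[u_{i-1},u_i]$. By the strong Markov property and (11),
$$\Pr(i\text{ is fresh},\ C(u_i)=c\mid\mathcal F_{i-1})\le\pi(c)/\pi_0 .\tag{13}$$
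Split the probes into groups, starting a new group at each fresh probe. A group of two or more probes stays in one leg. We bound three kinds of discoveries.

(a) *The first probe of a group.* By (13), its expected weight is at most $A^{-R}\le1/k$ per probe.

(b) *Probes $2,\dots,k$ of a group.* Start anywhere in leg $j$. Let $G$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $w=w_j$. A probe made $\delta$ slots later, with no visit to the hub in between, has expected discovery weight at most
$$w\sum_{u=1}^\delta\Pr(H\ge u)\,w^{-2}(1-1/w)^{\delta-u}.$$
Here $u$ is the slot in which the new run starts. This expression is at most $\delta/w$, and it is also at most $\Pr(H+G>\delta)$. By Markov's inequality, it is therefore at most
$$\phi_j(\delta)=\min\{\delta/w_j,\ Qw_j/\delta\}.$$
Summing two geometric series gives $\sum_j\phi_j(\delta)\le4\sqrt Q$ for every $\delta$.

Given $\mathcal F_{i-1}$, the gap $u_{i+m}-u_{i+m-1}$ has at most $2^{bm}$ possible values, one for each sequence of messages. This list does not depend on which leg probe $i$ sees. By (13), probe $i$ starts a group in leg $j$ with probability at most $1/(3Y)$. The expected weight from probes $2,\dots,k$ of a group started by probe $i$ is thus at most
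$$\frac{4\sqrt Q}{3Y}\sum_{m=1}^{k-1}2^{bm}\le2\sqrt Q\,2^{-k}\le\frac1k .$$
We used $Y\ge2^{2bk}$, $Q\le k^{O(1)}$, and that $k$ is large.

(c) *Later probes.* Their discoveries lie in runs that begin after the $k$th probe of the group and before the next visit to the hub. Given the history at that probe, these runs have expected total weight at most $RA$. At most one probe in $k$ is the $k$th of its group.

Hence $J_b\le(RA+2)M/k$. With (12), this gives $J_b/J^*\le2^{O(R)}/k$, which proves (5).

### Case 2: $1+\bar\sigma x\ge\log_2(4x)$

Put
$$m=\lfloor(\bar\sigma x/6)^{1/3}\rfloor,\quad s=\lceil m/\bar\sigma\rceil,\quad w=ms,\quad k=\Big\lfloor\frac{\log_2m}{2b}\Big\rfloor .$$
Then $m\ge16$ and $k\ge\Lambda/(24b)$.

*The channel.* A state consists of a position $z\in\mathbb Z_{m^2}$ and a flag $f\in\{0,1\}$. Let $\pi$ be the product of the uniform law and the Bernoulli$(1/w)$ law. In each slot, a *tick* occurs with probability $1/s$, and otherwise nothing changes.

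With probability $m^{-2}$, a tick is a *reset*, which redraws the state from $\pi$. Any other tick increases $z$ by one, and redraws the flag from Bernoulli$(1/w)$ if $z$ becomes 1. The law $\pi$ is stationary. Set $h=1$ when $f=1$ and $z$ lies in the *window* $\{1,\dots,8m\}$, and $h=0$ otherwise.

The transition matrix $U$ of one tick satisfies $U^*(c,c')\ge\pi(c')/m^2$. Hence
$$\sigma(U)\le\ln m^2-\sum_c\pi(c)\ln\pi(c)\le\ln(2m^4)\le m.$$
Since $P=(1-1/s)I+U/s$, convexity of relative entropy gives $\sigma(P)\le m/s\le\sigma$.

*Exact feedback.* Make one request and read $z$. Choose $d\in[m^2,2m^2)$ with $z+d\equiv4m$, and make another request $ds$ slots later. If the flag is then 1, also request the next $w-1$ slots. This lasts at most $3m^2s\le x$ slots and makes at most 3 requests in expectation.

By Chebyshev's inequality, the number of ticks before the second request differs from $d$ by less than $2m$ with probability at least $1/2$. Given this, none is a reset with probability at least $(1-m^{-2})^{3m^2}\ge1/64$. With probability at least $1/4$, the next $w-1$ slots contain at most $2m$ ticks and no reset. On these events the position stays in the window and the flag does not change during the $w$ slots. Independently of them, the flag is 1 with probability $1/w$. So $v=2^{-9}$ is valid, and (10) gives $J^*=\Omega(M)$.

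*Limited feedback.* A *pass* is a maximal stay in the window with no reset. A *hit* is the first probe in a pass. The flag seen by a hit was drawn after the previous probe, so it equals 1 with probability $1/w$. The rest of the pass has mean length at most $8ms=8w$. The expected throughput is therefore at most 8 times the expected number of hits.

Now call probe $i$ fresh if $i=1$ or a reset occurs in $(u_{i-1},u_i]$, and form groups as before. Given $\mathcal F_{i-1}$, the slots $u_i,\dots,u_{i+k-1}$ belong to a fixed set of at most $2^{bk}$ slots, none earlier than $u_i$. For each slot in this set, the probability that $i$ is fresh and the position in that slot lies in the window is at most $8/m$. So the first $k$ probes of the groups contribute at most $8\cdot2^{bk}/m\le8/k$ expected hits per probe.

Any later hit lies in a pass that begins after the $k$th probe of its group and before the next reset. The expected number of such passes is at most $\sum_{j\ge0}(1-m^{-2})^{jm^2}<2$. These contribute at most $2/k$ expected hits per probe.

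Hence $J_b\le80M/k$. This proves (6), and with it (5). ∎
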